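# The sample complexity of private structured prediction with latent variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, a large-margin linear decoder can be learned from a number of examples that does not depend on the size of its output space. We determine what changes under $(\varepsilon,\delta)$-differential privacy. With $r$ outputs, $s$ latent values and normalized margin $1/B$, and for small $\delta$, the number of examples needed for expected error $\alpha$ is

$$
\Theta\!\left(\frac{B^2}{\alpha\varepsilon}\Big[\log\frac s\alpha+\min\Big\{\log r,\ \sqrt{\log r\,\log(\varepsilon/\delta)}\Big\}\Big]\right).
$$

The constants are absolute, and the bound is the worst case over feature maps of any dimension. Approximate privacy therefore reduces the cost of the output space to a square root, but leaves the cost of the latent space unchanged. For binary halfspaces, the result closes the logarithmic gaps left by earlier work. We also determine the agnostic sample complexity up to a factor $\log^2(1/\alpha)$. Our main learner uses Gaussian perturbations twice: a coarse one completes the latent variables, and a fine one provides privacy.

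## 1 Introduction

Linear decoders over large output spaces are used in parsing, translation, retrieval and image matching. Their training data often consist of personal text or images, which calls for differential privacy [Dwork et al., 2006]. The feature dimension is typically very large, and the number of outputs is exponential in the input length. A useful guarantee must be free of the dimension and grow slowly with the number of outputs.

Many of these tasks also involve unobserved structure, such as a word alignment or a geometric transformation. The decoder then maximizes over a latent variable, and training becomes non-convex [Yu and Joachims, 2009]. Extending McAllester [2007], Bello and Honorio [2018] analyzed such decoders by adding Gaussian noise to the weights. Their key observation is that noise of order $1/\sqrt{\log(\text{number of candidates})}$ preserves a unit margin, by a union bound over the candidates. They used it for generalization bounds and did not consider privacy.

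Private learning with a margin has mostly been studied for two labels. Nguyen et al. [2020] gave learners that use $B^2/(\alpha\varepsilon)$ examples up to polylogarithmic factors, and proved a lower bound of $\Omega(B^2/\varepsilon)$ for $\delta=0$. Bun et al. [2020] and Bassily et al. [2022] obtained further dimension-free guarantees. The random projection arguments in this literature extend to $r$ outputs at a cost proportional to $\log r$. In contrast, non-private learners need no dependence on $r$ [Collins, 2002; Daniely and Shalev-Shwartz, 2014].

For general classes, Sivakumar et al. [2021] bounded the private cost of $r$ labels by polylogarithmic factors. A recent preprint shows, with a random graph construction, that online learnability does not imply private learnability when there are infinitely many labels [arXiv:2612.36889]. To our knowledge, the optimal dependence on the output space and the latent space was open for linear decoders, as was the exact order in the binary case.

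**Contributions.** We settle the separable problem up to constants (Theorem 3).

The upper bound comes from a private learner that competes with the non-convex slack re-scaling loss and pays only $\sqrt{\log r}$ for the output space (Theorem 2). It samples a latent completion together with a subset of the data, favoring pairs on which a convex problem has a small value.

The lower bounds hold for arbitrary, possibly improper, learners. For two labels, the resulting rate is $\Theta(B^2\log(1/\alpha)/(\alpha\varepsilon))$.

Finally, we show that in the agnostic case $r$ does not multiply the statistical term $1/\alpha^2$ (Theorem 4).

These are statements about sample size. Apart from the learner of Claim 1, which solves one convex program, our learners are not computationally efficient.

## 2 Background

Let $\mathcal X$ be the input space, $\mathcal Y$ an output space of size $r\ge2$, and $\mathcal H$ a latent space of size $s\ge1$. The learner knows a feature map $\Phi:\mathcal X\times\mathcal Y\times\mathcal H\to\mathbb R^k$ with $\|\Phi\|_2\le1$. For $w\in\mathbb R^k$, the decoder $f_w(x)$ returns the $\mathcal Y$-component of a maximizer of $\Phi(x,y,h)\cdot w$. Ties are broken by a fixed rule, and logarithms are natural.

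Let $d:\mathcal Y\times\mathcal Y\to[0,1]$ be a distortion with $d(y,y)=0$. For a distribution $D$ on $\mathcal X\times\mathcal Y$, put $\operatorname{err}(f)=\mathbb E\,d(y,f(x))$. Following Bello and Honorio [2018], define the margin and the slack re-scaling loss by

$$
m(x,y,y',h',w)=\max_h\Phi(x,y,h)\cdot w-\Phi(x,y',h')\cdot w,
$$

$$
\operatorname{mar}(w)=\mathbb E\max_{y',h'}\ d(y,y')\,\mathbb 1[m(x,y,y',h',w)<1].
$$

**Levels.** We attach to each example an independent level $\rho$, uniform on $[0,1)$, and write $z=(x,y,\rho)$. Define

$$
\ell(w,z)=\mathbb 1[d(y,f_w(x))>\rho],\qquad
g(w,z,h)=\Phi(x,y,h)\cdot w-\max_{(y',h'):\,d(y,y')>\rho}\Phi(x,y',h')\cdot w .
$$

If the maximum is over an empty set, then $g=+\infty$. Otherwise $g$ is concave and 2-Lipschitz in $w$. If $g(w,z,h)>0$ for some $h$, then $\ell(w,z)=0$.

Call $z$ *clean* for $w$ if $\max_hg(w,z,h)\ge1$. Integrating over $\rho$ gives

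$$
\mathbb E\,\ell(w,z)=\operatorname{err}(f_w),\qquad \mathbb P[z\text{ is not clean for }w]=\operatorname{mar}(w).\tag{1}
$$

For the zero-one distortion, the levels play no role.

**Private learning.** A learner $\mathcal A$ is $(\varepsilon,\delta)$-private if
$$\mathbb P[\mathcal A(S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$$
for all events $E$ and all samples $S,S'$ that differ in one example. Throughout, $0<\varepsilon\le1$ and $0<\alpha<1$. We write

$$
L=\log(\varepsilon/\delta),\qquad \Lambda=\log(s/\alpha)+\min\{\log r,\sqrt{L\log r}\},
$$

with $L=\infty$ when $\delta=0$.

Sample complexities refer to the zero-one distortion. A distribution is *$B$-separable* if $\operatorname{mar}(w)=0$ for some $\|w\|_2\le B$.

Let $n_{\rm sep}$ be the least $n$ such that, for every $\mathcal X$, $k$ and $\Phi$, some $(\varepsilon,\delta)$-private learner on $n$ i.i.d. examples has $\mathbb E\operatorname{err}\le\alpha$ for all $B$-separable $D$. Define $n_{\rm agn}$ in the same way, requiring
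$$\mathbb E\operatorname{err}\le\inf_{\|w\|_2\le B}\operatorname{mar}(w)+\alpha\quad\text{for all }D.$$

## 3 Pure privacy by perturbing all outputs and latent variables

We begin with a direct combination of Gaussian perturbations and the exponential mechanism [McSherry and Talwar, 2007]. Fix $0<p\le\varepsilon/5$ and $\sigma^{-2}=8\log(4rs/\alpha)$. Draw $t$ uniformly from $\{0,\dots,n-1\}$, and output $w$ with law proportional to

$$
\mathcal N(0,\sigma^2I)(dw)\prod_{i\le t}\big(1-p\,\ell(w,z_i)\big).\tag{2}
$$

**Theorem 1.** *This learner is $(\varepsilon,0)$-private. For every $D$ and every $w^\circ\in\mathbb R^k$,*

$$
\mathbb E\operatorname{err}(f_w)\le\frac{\operatorname{mar}(w^\circ)+\alpha/4}{1-p}+\frac{4\|w^\circ\|_2^2\log(4rs/\alpha)}{pn}.
$$

All proofs are in Appendix A. Stopping at a random time lets us bound the error by the decay of a partition function, as in Haussler et al. [1994].

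The factor $\log r$ appears because a single Gaussian draw must rank the true output above all its competitors. In the next section, the draw only has to rank the latent values of the true output.

## 4 Approximate privacy by random completions and random subsets

A vector $u\in\mathbb R^k$ completes an example with the latent value $h_u(z)=\arg\max_h\Phi(x,y,h)\cdot u$. Given this completion, the hinge loss
$$\psi_u(w,z)=\big(\tfrac12-g(w,z,h_u(z))\big)_+$$
is convex in $w$. For a set $A$ of example indices, let

$$
V(u,A)=\min_w\Big\{\frac\lambda2\|w\|_2^2+\sum_{i\in A}\psi_u(w,z_i)\Big\},\tag{3}
$$

and let $w(u,A)$ be the unique minimizer.

**Algorithm 1.** Set $p=\varepsilon/5$, $K=24$, and

$$
\sigma_1^{-2}=32\log\frac{8s}\alpha,\qquad \sigma_2^{-2}=128\log\frac{4rs}\alpha,\qquad \lambda=64\sqrt{L\log\frac{4rs}\alpha}.
$$

1. Draw $t$ uniformly from $\{0,\dots,n-1\}$.
2. Draw $u\in\mathbb R^k$ and $A\subseteq[t]$ with joint law proportional to
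$$\mathcal N(0,\sigma_1^2I)(du)\;p^{|A|}(1-p)^{t-|A|}\,e^{-KV(u,A)}.$$
3. Output $w\sim\mathcal N(w(u,A),\sigma_2^2I)$.

**Theorem 2.** *Suppose $1\le L<\infty$. Algorithm 1 is $(\varepsilon,\delta)$-private. For every $D$ and every $w^\circ\in\mathbb R^k$,*

$$
\mathbb E\operatorname{err}(f_w)\le\frac43\operatorname{mar}(w^\circ)+\frac\alpha2+\frac{6\|w^\circ\|_2^2\,\big(12\lambda+16\log(8s/\alpha)\big)}{\varepsilon n}.
$$

The learner does not need to know $\|w^\circ\|_2$.

Step 3 is output perturbation [Chaudhuri et al., 2011; Jain and Thakurta, 2014]. Experts indexed by subsets of the data appear in online learning [Hanneke et al., 2023], and Alon et al. [2020] randomly relabel the data before running a private learner. The new step here is to weight completions and subsets by the optimal value (3).

**Remark 1.** One could first select $u$ privately and then solve (3) on the whole sample. However, a private selection may complete some examples wrongly, and each of these can have hinge loss of order $B$. That analysis loses a factor $B$. In Step 2, such an example is left out of $A$ at a cost of $\log\frac1{1-p}$, whatever its hinge loss.

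The reweighting is unnecessary for separable data without latent variables.

**Claim 1 (Structural SVM with noise).** *Let $s=1$, $1\le L<\infty$, and $K=0$, so that $A$ is an ordinary random subsample. Algorithm 1 remains $(\varepsilon,\delta)$-private. On $B$-separable distributions, its expected error is at most $\alpha/4+20\lambda B^2/(\varepsilon n)$.*

## 5 Examples that match the upper bounds

The lower bounds use the following range of parameters, where $\alpha_0>0$ is a sufficiently small absolute constant.

**Assumption 1.** *$B\ge9$, $\alpha\le\alpha_0$, and $0\le\delta\le\alpha\varepsilon/\log^2(2r)$.*

We give one example for each term of $\Lambda$. Assumption 1 is in force in all three claims, and $c>0$ is an absolute constant.

**An example for the accuracy.** The first example is a direct sum of point functions, a standard test case in private learning [Beimel et al., 2010]. It needs only two labels and no latent variable.

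**Claim 2 (Rare labels).** $n_{\rm sep}\ge cB^2\log(1/\alpha)/(\alpha\varepsilon)$.

**An example for the latent space.** The second example shatters order $B^2\log(2s)$ inputs. This logarithmic growth is familiar from multiple-instance learning [Sabato and Tishby, 2012].

**Claim 3 (Latent values).** $n_{\rm sep}\ge cB^2\log(2s)/(\alpha\varepsilon)$ *and* $n_{\rm agn}\ge cB^2\log(2s)/\alpha^2$.

**An example for the output space.** In the third example, the feature vector of the correct output is a noisy copy of the weight vector. Any accurate predictor must carry order $\log r$ bits about these copies.

**Claim 4 (Outputs).** $n_{\rm sep}\ge cB^2\min\{\log r,\sqrt{L\log r}\}/(\alpha\varepsilon)$.

The square root parallels the fingerprinting bounds of Bun et al. [2014]. The factor $\sqrt L$ comes from replicating examples, as in Steinke and Ullman [2016]. An improper predictor need not provide an estimate of the weights, so we argue through a strong data processing inequality. Feldman et al. [2025] use such inequalities to study memorization.

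Together, Theorems 1 and 2 and Claims 2–4 give the main result.

**Theorem 3.** *Under Assumption 1, with absolute constants,*

$$
n_{\rm sep}=\Theta\Big(\frac{B^2\Lambda}{\alpha\varepsilon}\Big).
$$

*The upper bound is attained by a learner that outputs a linear decoder.*

## 6 The agnostic case

Theorem 2 competes with $\frac43\operatorname{mar}(w^\circ)$. Lowering $p$ and raising $K$ brings the constant toward one, but then $\sqrt{\log r}$ multiplies $1/\alpha^2$. This can be avoided by first learning a short list of candidate outputs and then ranking within the list.

**Theorem 4.** *Under Assumption 1, there are absolute constants $c,C>0$ such that*

$$
c\Big(\frac{B^2\log(2s)}{\alpha^2}+\frac{B^2\Lambda}{\alpha\varepsilon}\Big)\le n_{\rm agn}\le C\Big(\frac{B^2\log(s/\alpha)}{\alpha^2}+\frac{B^2\Lambda\log^2(1/\alpha)}{\alpha\varepsilon}\Big).
$$

The reduction to a list follows non-private multiclass learning [Cohen et al., 2025]. We build the list greedily and delete each example once it is covered, as in private set cover [Gupta et al., 2010]. Subsampling then turns a one-sided privacy bound into a two-sided one, as in Ghazi et al. [2024].

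**Future directions.** The logarithmic gap in Theorem 4 remains open. Our lower bounds are worst cases over feature maps, so particular factorized models may admit better rates. It is also open which latent variable models allow the rate of Theorem 3 in polynomial time.

---

# Supplementary material

## A Detailed proofs

### A.1 Proof of Theorem 1

The following lemma contains the two uses of the perturbation argument.

**Lemma 1** (after McAllester [2007] and Bello and Honorio [2018]). *Let $u\sim\mathcal N(w,\sigma^2I)$.*

*(a) If $g(w,z,h)\ge\tau>0$ for some $h$, then $\mathbb P[\ell(u,z)=1]\le rs\,e^{-\tau^2/(8\sigma^2)}$.*

*(b) If $z$ is clean for $w$, then $\mathbb P[g(w,z,h_u(z))<\frac12]\le s\,e^{-1/(32\sigma^2)}$.*

*Proof.* Two feature vectors differ by a vector of norm at most 2. The noise therefore closes a score gap of at least $\tau$ with probability at most $e^{-\tau^2/(8\sigma^2)}$.

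For (a), take a union bound over the pairs $(y',h')$ with $d(y,y')>\rho$. For (b), each $h$ with $g(w,z,h)<\frac12$ trails the best latent value of $y$ by more than $\frac12$. Take a union bound over these $h$. ∎

We also use the Gibbs variational inequality. For bounded $F$,

$$
-\log\mathbb E_{\mathcal N(0,\sigma^2I)}\,e^{-F}\le\frac{\|w^\circ\|_2^2}{2\sigma^2}+\mathbb E_{\mathcal N(w^\circ,\sigma^2I)}F.\tag{4}
$$

*Proof of Theorem 1.* Fix $t$ and the levels. Replacing one example changes both the density (2) and its total mass by a factor of at most $1/(1-p)$. Since $(1-p)^{-2}\le e^\varepsilon$, the learner is private.

Let $Z_t$ be the total mass of (2), so that $Z_0=1$, and let $\pi_t$ be the normalized law. Then
$$Z_{t+1}/Z_t=1-p\,\mathbb E_{w\sim\pi_t}\ell(w,z_{t+1}).$$
The example $z_{t+1}$ is independent of $\pi_t$. Applying $-\log(1-a)\ge a$ and summing over $t$ gives
$$pn\,\mathbb E\operatorname{err}(f_w)\le\mathbb E[-\log Z_n].$$

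By (4), (1) and Lemma 1(a) with $\tau=1$,

$$
\mathbb E[-\log Z_n]\le\frac{\|w^\circ\|_2^2}{2\sigma^2}+n\Big(\operatorname{mar}(w^\circ)+\frac\alpha4\Big)\log\frac1{1-p}.
$$

The theorem follows from $\log\frac1{1-p}\le\frac p{1-p}$. ∎

### A.2 Proofs of Theorem 2 and Claim 1

We need two standard facts. The first is the stability of regularized minimizers [Bousquet and Elisseeff, 2002].

**Lemma 2.** *Let $j\notin A$, $w_0=w(u,A)$, $w_1=w(u,A\cup\{j\})$ and $\Delta=V(u,A\cup\{j\})-V(u,A)$. Then*

$$
\|w_1-w_0\|_2\le2/\lambda,\qquad \Delta\ge\psi_u(w_1,z_j)\ge0,\qquad \Delta\ge\psi_u(w_0,z_j)-2/\lambda.
$$

*Proof.* Put $a=\|w_1-w_0\|_2$. Strong convexity of the two objectives gives
$$\psi_u(w_1,z_j)+\tfrac\lambda2a^2\le\Delta\le\psi_u(w_0,z_j)-\tfrac\lambda2a^2.$$
This implies the second statement. Since $\psi_u$ is 2-Lipschitz, it also gives $\lambda a^2\le2a$, which is the first. Finally, $\Delta\ge\psi_u(w_0,z_j)-2a+\frac\lambda2a^2$, and minimizing over $a$ gives the third. ∎

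Write $G_w=\mathcal N(w,\sigma_2^2I)$.

**Lemma 3.** *If $T\ge1$ and $\|w_1-w_0\|_2\le\sigma_2/\sqrt{8T}$, then $G_{w_1}\le e\,G_{w_0}+G'$ for a nonnegative measure $G'$ of mass at most $e^{-T}$.*

*Proof.* Let $a=\|w_1-w_0\|_2/\sigma_2\le1$. Under $G_{w_1}$, the variable $\log(dG_{w_1}/dG_{w_0})$ has law $\mathcal N(a^2/2,a^2)$. It exceeds 1 with probability at most $e^{-1/(8a^2)}\le e^{-T}$. Take $G'$ to be the restriction of $G_{w_1}$ to this event. ∎

*Proof of Theorem 2.*

**Privacy.** Fix $t$ and the levels. Suppose that two samples differ at index $j$. We may assume $j\le t$, since otherwise the output laws coincide.

Let $\pi$ be the law of $(u,A)$ in Step 2 when index $j$ is deleted, and let $P_0=\mathbb E_\pi G_{w_0}$, in the notation of Lemma 2. Splitting according to whether $j$ is selected, the output law on either sample has the form

$$
P=\frac{(1-p)P_0+p\,\mathbb E_\pi[e^{-K\Delta}G_{w_1}]}{1-p+p\,\mathbb E_\pi e^{-K\Delta}}.
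$$

The denominator lies in $[1-p,1]$. Our parameters satisfy $2/\lambda=\sigma_2/\sqrt{8L}$, so Lemmas 2 and 3 give

$$
(1-p)P_0(E)\le P(E)\le\Big(1+\frac{ep}{1-p}\Big)P_0(E)+\frac p{1-p}e^{-L}.
$$

The measure $P_0$ is the same for both samples, and $p/(1-p)\le\varepsilon/4$. The two output laws $P,P'$ therefore satisfy
$$P(E)\le e^{(e+1)\varepsilon/4}P'(E)+\delta/4\le e^\varepsilon P'(E)+\delta.$$

**Decay of the partition function.** Let $Z_t$ be the total mass in Step 2, so that $Z_0=1$, and let $\pi_t$ be the normalized law. With $j=t+1$,
$$Z_{t+1}/Z_t=1-p\,\mathbb E_{\pi_t}[1-e^{-K\Delta}].$$

Let $\beta_t$ be the probability, over the sample and $(u,A)\sim\pi_t$, that
$$g\big(w(u,A),z_{t+1},h_u(z_{t+1})\big)<\tfrac14.$$
On this event, Lemma 2 gives $\Delta\ge\frac14-\frac2\lambda\ge\frac18$. Since $1-e^{-3}\ge0.95$,

$$
0.95\,p\sum_{t<n}\beta_t\le\mathbb E[-\log Z_n].\tag{5}
$$

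**Lower bound on the partition function.** Let $b(u)$ be the number of indices $i\le n$ with $g(w^\circ,z_i,h_u(z_i))<\frac12$. If $A$ avoids these indices, then $V(u,A)\le\lambda\|w^\circ\|_2^2/2$. Such sets have total prior weight $(1-p)^{b(u)}$. Hence
$$Z_n\ge e^{-12\lambda\|w^\circ\|_2^2}\;\mathbb E_{u\sim\mathcal N(0,\sigma_1^2I)}(1-p)^{b(u)}.$$

By (4), (1) and Lemma 1(b),

$$
\mathbb E[-\log Z_n]\le\|w^\circ\|_2^2\Big(12\lambda+16\log\frac{8s}\alpha\Big)+\frac{pn}{1-p}\Big(\operatorname{mar}(w^\circ)+\frac\alpha8\Big).\tag{6}
$$

**Effect of the output noise.** Lemma 1(a) with $\tau=\frac14$ gives

$$
\mathbb E\operatorname{err}(f_w)\le\frac\alpha4+\frac1n\sum_{t<n}\beta_t.\tag{7}
$$

Combine (5)–(7), using $1/(0.95(1-p))\le\frac43$ and $1/(0.95p)\le6/\varepsilon$. ∎

*Proof of Claim 1.* The privacy argument holds for every $K\ge0$.

For $K=0$, let $A_n$ contain each index independently with probability $p$, and put $A_t=A_n\cap[t]$. As above,
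$$\mathbb E[V(u,A_{t+1})-V(u,A_t)]\ge p\beta_t/8.$$
Separability gives $V(u,A_n)\le\lambda B^2/2$. Thus $\sum_t\beta_t\le4\lambda B^2/p$, and (7) finishes the proof. ∎

### A.3 Proofs of Claims 2 and 3

In all lower bounds, $\mathcal Y=\{0,\dots,r-1\}$, the vectors $\mathbf e_\bullet$ are orthonormal, and unspecified features are zero. The input spaces are finite. We may therefore treat the output of a learner as a random table $f:\mathcal X\to\mathcal Y$. Let $P_D$ be its law on $n$ examples from $D$.

**Lemma 4.** *If $0<a\le L/2$ and $\operatorname{TV}(D,D')\le a/(8\varepsilon n)$, then for every event $E$,*
$$P_D(E)\le e^aP_{D'}(E)+2e^{-a}.$$

*Proof.* Couple the two samples so that their Hamming distance is binomial with mean at most $a/(8\varepsilon)$. Let $j$ be the least integer greater than $a/\varepsilon$. The distance is at least $j$ with probability at most
$$\big(ea/(8\varepsilon j)\big)^j\le e^{-j}\le e^{-a}.$$
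Otherwise the distance is at most $a/\varepsilon$. Iterating the privacy inequality then gives a multiplicative factor of at most $e^a$ and an additive term of at most $\delta e^a/(e^\varepsilon-1)\le e^{a-L}\le e^{-a}$. ∎

*Proof of Claim 2.* Let $M=\lfloor(B^2-1)/4\rfloor$, $Q=\lfloor1/(8\alpha)\rfloor\ge10$ and $\mathcal X=[M]\times[Q]$. Put
$$\Phi((b,i),0,h)=\mathbf e_0,\qquad\Phi((b,i),1,h)=\mathbf e_{b,i}.$$
For $\theta\in[Q]^M$, let $D_\theta$ have uniform inputs and label $\mathbb 1[i=\theta_b]$. The vector $\mathbf e_0+2\sum_b\mathbf e_{b,\theta_b}$ shows that $D_\theta$ is $B$-separable.

Average the guarantee of the learner over uniform $\theta$. We can fix $b$ and $\theta_{-b}$ so that the expected number of errors in row $b$, averaged over $\theta_b$, is at most $\alpha Q\le\frac18$. Let $P_i$ be the output law when $\theta_b=i$. Averaging over ordered pairs $i\ne i'$,

$$
\operatorname{avg}P_i[f(b,i)=1]\ge\frac78,\qquad \operatorname{avg}P_{i'}[f(b,i)=1]\le\frac1{8(Q-1)}.
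$$

The corresponding distributions are at total variation distance $2/(MQ)$. Take $a=\frac12\log(Q-1)\le L/2$. If $n\le aMQ/(16\varepsilon)$, Lemma 4 gives $\frac78\le\frac{17}{8\sqrt{Q-1}}$, which is false. Hence $n>aMQ/(16\varepsilon)$. ∎

In the next two constructions, $x_0$ is a filler input with label 0 and $\Phi(x_0,0,h)=\mathbf e_0$. It receives all probability mass that is not assigned elsewhere.

*Proof of Claim 3.* Let $M=\lfloor B^2-1\rfloor$, $N=\lfloor\log_2(2s)\rfloor$ and $\mathcal X=\{x_0\}\cup([M]\times[N])$.

For $j\in[N]$ and $y\in\{0,1\}$, there are $2^{N-1}\le s$ strings $v\in\{0,1\}^N$ with $v_j=y$. As $h$ varies, let $\Phi((b,j),y,h)$ run through the corresponding vectors $\mathbf e_{b,v}$. For any $\theta_1,\dots,\theta_M\in\{0,1\}^N$, the vector $\mathbf e_0+\sum_b\mathbf e_{b,\theta_b}$ has norm at most $B$ and labels $(b,j)$ by $\theta_{b,j}$ with margin 1.

Give each $(b,j)$ mass $100\alpha/(MN)$. Averaged over $\theta$ and $(b,j)$, the error probability at $(b,j)$ is at most $0.01$. So there are two parameters, differing only in one bit $(b,j)$, whose error probabilities $\kappa_0,\kappa_1$ at that input sum to at most $0.02$.

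If $n\le MN/(400\alpha\varepsilon)$, Lemma 4 with $a=2$ gives $1-\kappa_1\le e^2\kappa_0+2e^{-2}$, which is false. This proves the first bound.

For the second bound, consider any distribution on $([M]\times[N])\times\{0,1\}$. Since every labeling is realized with margin 1, the quantity $\inf_{\|w\|_2\le B}\operatorname{mar}(w)$ equals the Bayes error. Even without privacy, expected excess error $\alpha\le\alpha_0$ over all binary labelings of $MN$ points requires $\Omega(MN/\alpha^2)$ examples [Devroye et al., 1996, Chapter 14]. ∎

### A.4 Proof of Claim 4

We use two lemmas on mutual information. In both, $f$ takes finitely many values.

**Lemma 5.** *Let $v$ take at most $2^\nu$ values. Suppose that the conditional laws of $f$ satisfy $P_v(E)\le e^aP_{v'}(E)+2e^{-a}$ for all $v,v',E$, where $a>0$. Then*
$$I(v;f)\le a+1+3\nu e^{-a}.$$

*Proof.* Let $\pi$ be the law of $v$, let $\bar P$ be the law of $f$, and put $E_v=\{P_v>2e^a\bar P\}$. Averaging the hypothesis over $v'$ gives $P_v(E_v)\le\frac12P_v(E_v)+2e^{-a}$. Thus $P_v(E_v)\le4e^{-a}$.

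The quantity $\log(P_v/\bar P)$ is at most $a+\log2$ outside $E_v$, and at most $\log(1/\pi(v))$ everywhere. Hence $I(v;f)\le a+\log2+4e^{-a}H(v)$, and $H(v)\le\nu\log2$. ∎

The next lemma is the Gaussian strong data processing inequality in the form we need.

**Lemma 6.** *Let $\theta,\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^\nu$. Put $v_j=\operatorname{sign}(\theta+\xi_j)$ and $\mathbf v=(v_1,\dots,v_N)$. If $f$ is generated from $\mathbf v$ and independent randomness, then*

$$
I(\mathbf v;f)\le(N+1)\sum_{j=1}^NI(v_j;f\mid\theta,\mathbf v_{-j}).
$$

*Proof.* Let $\varrho^2=N/(N+1)$ and $T=\frac\varrho N\sum_j(\theta+\xi_j)$. Then $T$ is standard Gaussian. Moreover $\theta=\varrho T+\sqrt{1-\varrho^2}\,W$, where $W$ is standard Gaussian and independent of $(\theta+\xi_j)_{j\le N}$, and hence of $(T,f)$.

Write $\mathsf h$ for differential entropy. For independent $X,W$ with finite entropies and second moments, the entropy power inequality states that
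$$\mathsf h\big(\varrho X+\sqrt{1-\varrho^2}\,W\big)\ge\varrho^2\mathsf h(X)+(1-\varrho^2)\mathsf h(W)$$
[Dembo et al., 1991]. Apply it conditionally on each value of $f$. Since $\theta,T,W$ have the same entropy, we obtain
$$I(\theta;f)\le\varrho^2I(T;f)\le\varrho^2I(\mathbf v;f).$$

Also $I(\mathbf v;f)=I(\theta;f)+I(\mathbf v;f\mid\theta)$. Therefore $I(\mathbf v;f)\le(N+1)\,I(\mathbf v;f\mid\theta)$.

Finally, the $v_j$ are independent given $\theta$, so

$$
I(\mathbf v;f\mid\theta)=\sum_j\big[H(v_j\mid\theta)-H(v_j\mid f,\theta,\mathbf v_{<j})\big]\le\sum_jI(v_j;f\mid\theta,\mathbf v_{-j}).\qquad∎
$$

*Proof of Claim 4.* If $r$ is below an absolute constant, Claim 2 suffices. Assume that $r$ is large, and set

$$
\nu=\lceil512\log r\rceil,\quad a=\min\Big\{\frac L2,\frac{\log r}{16}\Big\},\quad N=\Big\lfloor\sqrt{\frac{\log r}{16a}}\Big\rfloor,\quad M=\Big\lfloor\frac{B^2-1}{64}\Big\rfloor.
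$$

Assumption 1 gives $\nu e^{-L/2}\le513\sqrt\alpha$. For small $\alpha_0$ and large $r$, we therefore have

$$
a\ge2,\qquad 3\nu e^{-a}\le1,\qquad 1\le N\le r.\tag{8}
$$

**The feature map.** Fix $c_0,\dots,c_{r-1}\in\{\pm1\}^\nu$ with $c_y\cdot c_{y'}\le\nu/4$ for $y\ne y'$. Such vectors exist, since random vectors fail with probability at most $r^2e^{-\nu/32}<1$.

Let $\mathcal X=\{x_0\}\cup([M]\times\{\pm1\}^\nu)$. Writing $\odot$ for the coordinatewise product, define
$$\Phi((b,x),y,h)=\mathbf e_b\otimes(x\odot c_y)/\sqrt\nu,$$
with $\mathbf e_0$ orthogonal to all these vectors.

**The distribution.** Independently for each block $b$, draw $\theta$ and $\mathbf v$ as in Lemma 6. An example from the block is $((b,v_j\odot c_y),y)$, with $j\in[N]$ and $y\in\mathcal Y$ uniform.

Give the block the weight vector $8\operatorname{sign}(\theta)/\sqrt\nu$. On this example, the score of $y'$ is 8 times

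$$
\frac1\nu\sum_{i=1}^\nu\operatorname{sign}(\theta_i)\,v_{j,i}\,c_{y,i}\,c_{y',i}.\tag{9}
$$

The signs of $\theta_i$ and $\theta_i+\xi_{j,i}$ agree with probability $\frac34$. So the mean of (9) is $\frac12$ for $y'=y$ and at most $\frac18$ otherwise.

Call the block *good* if (9) is within $\frac18$ of its mean for all $j,y,y'$. A good block has margin at least 1. By Hoeffding's inequality, a block fails to be good with probability at most $2Nr^2e^{-\nu/128}\le2/r\le\frac18$.

Give every good block mass $q=8\alpha/M$, and put the remaining mass on $x_0$. The resulting distribution is always $B$-separable.

**Reduction to one block.** Average the guarantee of the learner over this construction. We can fix an index $b$ and all the other blocks so that
$$\mathbb E\big[\mathbb 1[b\text{ is good}]\cdot(\text{error on block }b)\big]\le\tfrac18.$$

Now give block $b$ mass $q$ whether or not it is good. Call this distribution $D_{\mathbf v}$; it depends only on the vectors $\mathbf v$ of block $b$. Run the learner on $D_{\mathbf v}$. Nothing changes when the block is good, so the expected error on the block is at most $\frac14$.

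**Accuracy requires information.** For some $j$, with a fresh uniform $y$ and $x=v_j\odot c_y$, we have $\mathbb P[f(b,x)\ne y]\le\frac14$. Since $v_j$ is uniform on the cube, $x$ is independent of $y$. Fano's inequality gives

$$
\tfrac12\log r\le\tfrac34\log r-\log2\le I(y;f\mid x)\le I(x,y;f)=I(v_j;f)\le I(\mathbf v;f).\tag{10}
$$

**Privacy limits information.** Changing one $v_j$ moves $D_{\mathbf v}$ by at most $q/N$ in total variation. Suppose that $q/N\le a/(8\varepsilon n)$. By Lemmas 4 and 5 and by (8), each term $I(v_j;f\mid\theta,\mathbf v_{-j})$ is at most $2a$. Lemma 6 then gives
$$I(\mathbf v;f)\le4N^2a\le\tfrac14\log r,$$
which contradicts (10).

Hence $n>aNM/(64\alpha\varepsilon)$. The claim follows from $aN\ge\frac18\sqrt{a\log r}$. ∎

### A.5 Proof of Theorem 3

The largest of the bounds in Claims 2–4 is at least a constant times $B^2\Lambda/(\alpha\varepsilon)$.

For the upper bound, suppose first that $\log r\le\max\{L,\log(s/\alpha)\}$. Then $\log(4rs/\alpha)=O(\Lambda)$, and we apply Theorem 1 with $p=\varepsilon/5$. Otherwise $\lambda=O(\sqrt{L\log r})=O(\Lambda)$, and we apply Theorem 2. ∎

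### A.6 Proof of Theorem 4

The lower bound follows from Theorem 3, Claim 3 and $n_{\rm agn}\ge n_{\rm sep}$.

For the upper bound, fix any $w^\circ$ with $\|w^\circ\|_2\le B$. Below, "clean" refers to $w^\circ$. Set
$$\eta=\alpha/11,\qquad \kappa=\frac1{8\log(1/\eta)},\qquad J=\lceil640/\eta^4\rceil.$$
Write $\chi_z(w)=1-\ell(w,z)$, and say that $w$ *covers* $z$ if $\chi_z(w)=1$. The mass of a measure $\mu$ is denoted by $|\mu|$. Repeated examples are treated as distinct elements.

**Lemma 7.** *There are measures $\mu^A$ on $\mathbb R^k$, indexed by finite sets $A$ of examples and not depending on $w^\circ$, with $|\mu^A|\le1=|\mu^\emptyset|$ and the following properties.*

*(a) For $z\notin A$, we have $\mu^{A\cup\{z\}}\le(e\chi_z+1/J)\,\mu^A+\mu'$, where $\mu'\ge0$ and $|\mu'|\le(2e^{-L}/J)\,|\mu^A|$.*

*(b) For some $\Gamma\ge1$ with $\Gamma=O(B^2\Lambda\log(1/\alpha))$, every finite set $U$ satisfies*

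$$
\log\sum_{A\subseteq U}\kappa^{|A|}|\mu^A|\ \ge\ \tfrac12\log(1+\kappa)\cdot\#\{z\in U:\ z\text{ is clean}\}-\Gamma.
$$

*Proof.* Suppose first that $\log r\le\max\{L,\log s\}$. Let $\mu^A$ be $\mathcal N(0,\sigma^2I)$ restricted to the vectors that cover all of $A$, where $\sigma^{-2}=8\log(2rs)$. Then (a) holds with $\mu'=0$. The sum in (b) equals $\mathbb E(1+\kappa)^{\sum_{z\in U}\chi_z(w)}$. By (4) and Lemma 1(a), property (b) holds with $\Gamma=4B^2\log(2rs)$.

Otherwise, put $T=L+\log J$ and

$$
\sigma_1^{-2}=32\log(2s),\quad \sigma_2^{-2}=128\big(T+\log(rs)\big),\quad \lambda=2\sqrt{8T}/\sigma_2,\quad K=4\log(eJ).
$$

Define
$$\mu^A=\mathbb E_{u\sim\mathcal N(0,\sigma_1^2I)}\big[e^{-KV(u,A)}G_{w(u,A)}\big].$$

Fix $u$ and use the notation of Lemma 2. There are two cases.

- If $g(w_1,z,h_u(z))<\frac14$, then $\Delta\ge\frac14$, and so $e^{-K\Delta}\le1/(eJ)$.
- Otherwise, Lemma 1(a) gives $G_{w_1}[\chi_z=0]\le e^{-T}$.

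In both cases, Lemma 3 bounds $e^{-K\Delta}G_{w_1}$ by $(e\chi_z+1/J)G_{w_0}$ plus a measure of mass at most $2e^{-T}$. Multiplying by $e^{-KV(u,A)}$ and averaging over $u$ gives (a).

For (b), restrict the sum, for each $u$, to sets of examples with $g(w^\circ,z,h_u(z))\ge\frac12$. These sets satisfy $V(u,A)\le\lambda B^2/2$. By (4) and Lemma 1(b), we may take $\Gamma=16B^2\log(2s)+K\lambda B^2/2$. Assumption 1 gives $T=O(L)$, so $\lambda=O(\sqrt{L\log r})$. ∎

Let $Z_U(\kappa)=\sum_{A\subseteq U}\kappa^{|A|}|\mu^A|$ and $P_U=\sum_{A\subseteq U}\kappa^{|A|}\mu^A/Z_U(\kappa)$.

**Algorithm 2.**

1. From a first sample of size $n$, keep each example independently with probability $p=\varepsilon/5$. Call the result $U_1$.
2. For $i=1,\dots,J$, draw $w_i\sim P_{U_i}$, and let $U_{i+1}$ consist of the examples in $U_i$ that $w_i$ does not cover.
3. On a second sample of size $n$, run the learner of Theorem 1 with the decoder restricted to the outputs $\{f_{w_i}(x):i\le J\}$. Use $J$, $\eta$ and $\min\{p,\eta\}$ in place of its parameters $r$, $\alpha$ and $p$.

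For $z\notin U$, put $R_{U,z}=\sum_{A\subseteq U}\kappa^{|A|}\mu^{A\cup\{z\}}/Z_U(\kappa)$. By Lemma 7(a),

$$
P_{U\cup\{z\}}=\frac{P_U+\kappa R_{U,z}}{1+\kappa|R_{U,z}|},\qquad R_{U,z}\le\Big(e\chi_z+\frac1J\Big)P_U+R',\qquad |R'|\le\frac{2e^{-L}}J\le\frac1J.\tag{11}
$$

Let $\mathcal T_U$ be the law of $(w_1,\dots,w_J)$ when $U_1=U$.

**Privacy.** Compare $\mathcal T_{U\cup\{z\}}$ with $\mathcal T_U$ along a common transcript. After $z$ is covered, the transition kernels agree. Before that, (11) splits the first kernel into two parts:

- a main part, with density at most $1+\kappa e\chi_z+\kappa/J$ with respect to the second kernel;
- a remainder, of mass at most $2e^{-L}/J$.

The term $\kappa e\chi_z$ is nonzero in at most one of these rounds. The product of the densities of the main parts is therefore at most $e^{\kappa(e+1)}\le2$. Summing the remainders over the $J$ rounds,
$$\mathcal T_{U\cup\{z\}}(E)\le2\,\mathcal T_U(E)+2e^{-L}.$$

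Let $\mathcal T_0$ be the law of the list when a given index is deleted from the first sample. By Step 1, whichever example occupies that index, the probability of $E$ lies between $(1-p)\mathcal T_0(E)$ and $(1+p)\mathcal T_0(E)+2pe^{-L}$. Since $\frac{1+p}{1-p}\le e^\varepsilon$ and $2pe^{-L}\le\delta$, the list is $(\varepsilon,\delta)$-private.

Step 3 is private for each fixed list and uses a disjoint sample. So the whole algorithm is $(\varepsilon,\delta)$-private.

**Coverage of the sample.** Suppose $N=|U_1|\ge10\Gamma/(\kappa\eta)$. Consider a round in which the current set $U$ has at least $\eta N$ clean examples.

Put $\kappa_0=\kappa\eta/10$. Then $\log Z_U(\kappa_0)\le\kappa_0N$, while Lemma 7(b) gives $\log Z_U(\kappa)\ge0.36\,\kappa\eta N$. Since $\log Z_U$ is convex in $\log\kappa$,

$$
\frac{\kappa Z_U'(\kappa)}{Z_U(\kappa)}\ge\frac{\log Z_U(\kappa)-\log Z_U(\kappa_0)}{\log(10/\eta)}\ge\frac{\kappa\eta^2N}{40}.
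$$

Writing $R_z=R_{U\setminus\{z\},z}$, the left-hand side equals $\sum_{z\in U}\kappa|R_z|/(1+\kappa|R_z|)$. By (11), $R_z[\chi_z=0]\le2/J$, and so
$$P_U[\chi_z=1]\ge\frac{\kappa|R_z|}{1+\kappa|R_z|}-\frac{2\kappa}J.$$
The expected number of examples deleted in this round is therefore at least
$$\kappa N\Big(\frac{\eta^2}{40}-\frac2J\Big)\ge\frac{\eta^3N}{640}.$$

At most $N$ examples are deleted in total. Hence the probability that at least $\eta N$ clean examples survive all $J$ rounds is at most $640/(J\eta^3)\le\eta$. The expected number of surviving clean examples is thus at most $2\eta N$.

**Coverage of a fresh example.** Let $U$ consist of at least $10\Gamma/(\kappa\eta)$ i.i.d. examples, and let $z$ be one more. Let $F$ be the event that $z$ is clean and is never covered. By exchangeability and the previous step, $\mathbb E\,\mathcal T_{U\cup\{z\}}(F)\le2\eta$.

Under $\mathcal T_U$, let $q_i$ be the conditional probability that $w_i$ covers $z$, given $w_1,\dots,w_{i-1}$. Since $(1-q_i)e^{q_i}\le1$, we have $\mathbb E[\mathbb 1_Fe^{\sum_iq_i}]\le1$. Consequently,
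$$\mathcal T_U\Big(F\cap\Big\{\sum_iq_i>\log\tfrac1\eta\Big\}\Big)\le\eta.$$

On the rest of $F$, (11) shows that $\mathcal T_{U\cup\{z\}}$ is at least $\mathcal T_U$ multiplied by

$$
\prod_i\frac1{1+\kappa(eq_i+2/J)}\ \ge\ e^{-\kappa(e\log(1/\eta)+2)}\ \ge\ \frac12.
$$

It follows that $\mathbb E\,\mathcal T_U(F)\le5\eta$.

If $n\ge20\Gamma/(p\kappa\eta)$, a Chernoff bound shows that $|U_1|\ge10\Gamma/(\kappa\eta)$ except with probability $e^{-pn/8}\le\eta$. So a fresh example is clean but has its output missing from the list with probability at most $6\eta$. The required sample size is $O(B^2\Lambda\log^2(1/\alpha)/(\alpha\varepsilon))$.

**Ranking within the list.** The proof of Theorem 1 applies to the restricted decoder, with a union bound over at most $Js$ pairs. Examples whose output is missing from the list are counted together with those that are not clean. Therefore

$$
\mathbb E\operatorname{err}\le\frac{\operatorname{mar}(w^\circ)+6\eta+\eta/4}{1-\eta}+\frac{4B^2\log(4Js/\eta)}{\min\{p,\eta\}\,n}.
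$$

The last term is at most $\eta$ for some $n=O\big(B^2\log(s/\alpha)\,(\alpha^{-2}+(\alpha\varepsilon)^{-1})\big)$. The right-hand side is then at most $\operatorname{mar}(w^\circ)+11\eta=\operatorname{mar}(w^\circ)+\alpha$. Taking the infimum over $w^\circ$ completes the proof. ∎
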